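\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\nb}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Om}{\overline{\Omega}}
\newcommand{\spn}{\operatorname{span}}

\title{Universality of Equivalence Set Restricted Latent Class Models and the Complexity of Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}

An Equivalence Set Restricted Latent Class Model (ESRLCM) specifies, for each item, which classes share a response probability. We prove that these restrictions are universal: the problem of inverting any integer polynomial map can be written efficiently as the identification problem of an ESRLCM with binary items and at most four probabilities per item. We deduce that deciding generic or strict identifiability is complete for the universal theory of the reals, and that deciding local identifiability is equivalent to testing whether a symbolic determinant vanishes. For categorical items, completeness also holds when the restrictions must themselves be recovered. Hence no efficiently verifiable condition is necessary and sufficient for generic identifiability, unless $\mathsf{NP}=\mathsf{coNP}$.

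\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A latent class model (LCM) attributes the dependence among $J$ categorical items to membership in one of $C$ hidden classes. Let $\pi_c$ be the proportion of class $c$, and let $\theta_{cj}$ be its vector of response probabilities on the $m_j$ levels of item $j$. The table of response pattern probabilities is
\begin{equation}\label{eq:lcm}
P=\sum_{c=1}^{C}\pi_c\,\theta_{c1}\otimes\cdots\otimes\theta_{cJ}.
\end{equation}
Analysts often require some classes to respond identically to an item. The ESRLCM of \citet{BC} allows every restriction of this kind. Before such a model is interpreted, one needs to know whether $P$ determines its parameters.

This question goes back at least to \citet{Goodman}, and there are three main approaches to it. The first computes the rank of a Jacobian, which decides only local identifiability. The second gives sufficient conditions through the theorem of \citet{Kruskal}, following \citet{AMR}. Bowers and Culpepper take this route. They check their condition by a greedy search, whose failure is inconclusive. The third uses the structure of latent attribute models \citep{Xu,GX20}. It has produced necessary and sufficient conditions in special cases \citep{GX19,LX}. One would like such a condition for general restrictions. We show that, under standard complexity assumptions, no efficiently verifiable one exists.

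The closest hardness results concern other models. \citet{Dorfler} treat linear structural causal models, and \citet{ZJ} treat hidden Markov models. Both prove hardness of identifiability at a specified numerical input, and both give upper bounds for generic identifiability. Universality is known for point configurations \citep{Mnev} and for the rank of a specified tensor \citep{Shitov}. The difficulty here is that a reduction cannot choose any numbers. It chooses only a pattern of ties, and all probabilities remain free. We know of no earlier hardness result for this problem.

Our contributions are the following.
\begin{enumerate}
\item We prove a universality theorem. Every integer polynomial map is realized by an ESRLCM of polynomial size with binary items.
\item We show that generic and strict identifiability are $\forall\R$-complete. This holds even when every two classes differ on $\frac1{11}\log_2C$ or more items, which is optimal up to the constant. We also show that local identifiability is equivalent to Edmonds' problem.
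\item We show that joint identifiability of the restrictions and the parameters is $\forall\R$-complete for categorical items.
\item We construct strictly identifiable models whose parameters cannot be estimated faster than $n^{-\gamma}$, where $\gamma$ is exponentially small in $C$.
\end{enumerate}

Section~\ref{sec:es} gives definitions and Section~\ref{sec:univ} states the universality theorem. Sections~\ref{sec:known} and~\ref{sec:unknown} treat known and unknown restrictions. The longer proofs are in the appendices.

\section{Equivalence Set Restrictions}\label{sec:es}

We use the terminology of \citet{BC}.

\begin{definition}
A \emph{base class matrix} $\B$ is a $C\times J$ matrix of labels. It imposes $\theta_{cj}=\theta_{c'j}$ whenever $B_{cj}=B_{c'j}$. The labels in column $j$ are the \emph{base classes} of item $j$, and $\nb_j$ is their number. The \emph{separation} of $\B$ is the least number of columns in which two rows differ. We always assume that it is positive.
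\end{definition}

A parameter $\omega$ consists of the class proportions and one probability vector for each base class of each item. Write $P_\omega$ for \eqref{eq:lcm} and $\Om$ for the closed set of all parameters. Let $\Omega\subset\Om$ be the set on which all proportions and probabilities are positive and distinct base classes of an item have distinct vectors. It is open in the affine hull of $\Om$, and $\Om\setminus\Omega$ has measure zero. The \emph{identified set} of $\omega$ is
\[
\I(\omega):=\{\tilde\omega\in\Om:P_{\tilde\omega}=P_\omega\}.
\]
A \emph{relabeling} of $\omega$ lists the same classes $(\pi_c,\theta_{c1},\dots,\theta_{cJ})$ in some order.

\begin{definition}
The model $\B$ is
\begin{enumerate}
\item \emph{strictly identifiable} if $\I(\omega)$ contains only relabelings of $\omega$ for every $\omega\in\Omega$;
\item \emph{generically identifiable} if this holds for almost every $\omega$;
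\item \emph{locally identifiable} if almost every $\omega$ is isolated in $\I(\omega)$;
\item \emph{jointly identifiable} if, for almost every $\omega$, every LCM with $C$ classes and table $P_\omega$ is a relabeling of $\omega$, whatever its restrictions.
\end{enumerate}
\end{definition}

Theorem~2 of \citet{BC} gives generic identifiability under a \emph{tripartition condition}. The items must split into three parts, each of which distinguishes all rows of $\B$. Two of the parts must still do so after the base classes of each item $j$ are merged into at most $m_j$ labels.

\section{Universality}\label{sec:univ}

Let $F:\R^k\to\R^{k'}$ be a polynomial map with integer coefficients. We give its components as formulas built from the variables, $\pm1$, addition and multiplication. The \emph{size} $N$ of $F$ is $k$ plus their total length. Integers written in binary have formulas of linear length. The \emph{fiber} of $x$ is $F^{-1}(F(x))$.

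\begin{theorem}[Universality]\label{thm:univ}
Given $F$ of size $N$ and an integer $d\ge3$, one can construct, in time polynomial in $N$ and $2^d$, a base class matrix for binary items with $\nb_j\le4$, separation at least $d$, and $C\le2^{10d}N^{O(1)}$, for which the following holds.

There are an open set $\Omega^\circ\supseteq\Omega$ in the affine hull of $\Om$ and a diffeomorphism $(\xi,\eta)$ from $\Omega^\circ$ onto an open subset of $\R^k\times\R^s$, rational in both directions, such that:
\begin{enumerate}
\item $P_\omega$ is a smooth function of $(F(\xi(\omega)),\eta(\omega))$.
\item For every $\omega\in\Omega$,
\[
\I(\omega)=\{\tilde\omega\in\Om\cap\Omega^\circ:\ F(\xi(\tilde\omega))=F(\xi(\omega)),\ \eta(\tilde\omega)=\eta(\omega)\}.
\]
No member of this set other than $\omega$ is a relabeling of $\omega$.
\item For every compact $K\subset\R^k$ there is a nonempty open $O\subset\R^s$ with $K\times O\subseteq(\xi,\eta)(\Om\cap\Omega^\circ)$. Also, $\xi(\Omega)=(\R\setminus\{0,1\})^k$.
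\end{enumerate}
\end{theorem}

\begin{proof}
See Appendices~\ref{app:masks} and~\ref{app:univ}.
\end{proof}

Thus the data determine $\eta$ and $F(\xi)$, and nothing more. Part 3 says that, for suitable $\eta$, the bounds on probabilities remove no solution from a prescribed compact set. The next example shows the idea of the construction.

\begin{example}\label{ex:product}
Suppose that three base classes of a binary item have identified probabilities. A linear change of coordinates sends their response vectors to multiples of
\[
e_0=(1,0),\qquad e_1=(1,1),\qquad e_\infty=(0,1).
\]
A fourth base class $\star$ is sent to a multiple of $(1,z)$, where $z$ is a cross ratio. On two such items, take classes with rows $(\star,\star)$, $(0,\infty)$ and $(\infty,0)$. Their table becomes
\[
\mu\begin{bmatrix}1&z_2\\z_1&z_1z_2\end{bmatrix}
+\mu'\begin{bmatrix}0&1\\0&0\end{bmatrix}
+\mu''\begin{bmatrix}0&0\\1&0\end{bmatrix}.
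\]
The unknown weights $\mu'$ and $\mu''$ hide the off-diagonal entries. The table therefore determines $z_1z_2$ but neither factor. We call the first class a \emph{probe} and the others its \emph{mask}. With additional items, masks can also hide linear combinations of entries.
\end{example}

\begin{corollary}\label{cor:transfer}
The model of Theorem~\ref{thm:univ} is generically identifiable if and only if almost every $x$ is the only point of its fiber. It is locally identifiable if and only if almost every $x$ is isolated in its fiber. It is strictly identifiable if $F$ is injective.
\end{corollary}

\begin{proof}
Diffeomorphisms preserve null sets, so part 2 gives the three ``if'' statements. Suppose that the points sharing their fiber have positive measure. Then for some closed ball $K$, so does the set $E$ of points of $K$ that share their fiber with another point of $K$. By parts 2 and 3, almost every parameter with coordinates in $E\times O$ is unidentified. Finally, $\Omega$ is open, so $\omega\in\Omega$ is isolated in $\I(\omega)$ exactly when $\xi(\omega)$ is isolated in its fiber. The same use of part 3 gives the local converse.
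\end{proof}

\begin{example}
Take $F(x)=\|x\|^2$. On an open set of parameters, the identified set is then homeomorphic to a sphere of dimension $k-1$. If $F$ is the Chebyshev polynomial of degree $q$, the identified set consists of exactly $q$ points on an open set of parameters.
\end{example}

Universality also limits estimation. For strongly identifiable univariate mixtures with $C$ components, the minimax rate is $n^{-1/(4C-2)}$ \citep{HK}. An ESRLCM can have an exponentially smaller exponent, even when no class is vanishing and no two classes are merging.

\begin{corollary}\label{cor:rate}
For each $k$ there is a strictly identifiable ESRLCM with binary items, $\nb_j\le4$ and $C=O(k)$, with a point $\omega_0\in\Omega$ that has the following property. On any neighborhood of $\omega_0$, the minimax expected error for estimating $\omega$ up to relabeling from $n$ observations is at least $c\,n^{-1/(2\cdot3^k)}$, for some $c>0$ and all large $n$.
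\end{corollary}

\begin{proof}
Put $w_i=x_i-2$ and $F(x)=(w_2-w_1^3,\dots,w_k-w_{k-1}^3,w_k^3)$. This map is injective. The construction treats the components separately, so $d=3$ gives $C=O(k)$. Choose $\omega_0\in\Omega$ with $w=0$. Let $\omega_t$ have the same $\eta$ and $w_i=t^{3^{i-1}}$. For small $t$, its distance from $\omega_0$ up to relabeling has order $|t|$. By part 1, $\|P_{\omega_t}-P_{\omega_0}\|=O(|t|^{3^k})$. All cells are positive, so the Kullback--Leibler divergence is $O(t^{2\cdot3^k})$. Apply Le Cam's two-point bound with $t=n^{-1/(2\cdot3^k)}$.
\end{proof}

\section{Identifiability with Known Restrictions}\label{sec:known}

The class $\exists\R$ consists of the problems that reduce in polynomial time to the real solvability of a Boolean combination of integer polynomial equations and inequalities. The class of their complements is $\forall\R$. One has $\mathsf{NP}\subseteq\exists\R\subseteq\mathsf{PSPACE}$; see \citet{Matousek}. The input to our problems is $\B$ together with the numbers $m_j$ in unary.

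\begin{theorem}\label{thm:complete}
Deciding generic identifiability of an ESRLCM is $\forall\R$-complete, and so is deciding strict identifiability. Both remain hard for locally identifiable models with binary items, $\nb_j\le4$, and separation at least $\frac1{11}\log_2C$.
\end{theorem}

\begin{proof}
Membership is proved in Appendix~\ref{app:upper}. For hardness, let $f_1,\dots,f_q$ be integer quadratic polynomials. Deciding whether some real $x$ has $f_i(x)>0$ for all $i$ is $\exists\R$-hard, since it includes the realizability of simple order types \citep{Mnev,Matousek}. Define
\[
g(x,y):=1-\sum_{i=1}^q\bigl(f_i(x)y_i^2-1\bigr)^2,\qquad
F(x,y,t):=\bigl(x,\ y,\ t^3-g(x,y)\,t\bigr).
\]
If the inequalities have no solution, then $g\le0$ everywhere. Hence $F$ is injective and the model is strictly identifiable. If they have a solution, then $g>0$ near the point with $y_i=f_i(x)^{-1/2}$. There the cubic takes every small value three times, so the model is not generically identifiable. In both cases the fibers are finite, so the model is locally identifiable.

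Finally, write the bound in Theorem~\ref{thm:univ} as $C\le2^{10d}N^{c}$ with $c\ge3$, and take $d=\lceil c\log_2N\rceil$. The construction takes polynomial time and $\log_2C\le11d$.
\end{proof}

Call a condition on $\B$ \emph{efficiently verifiable} if it asserts the existence of a witness of polynomial length that can be checked in polynomial time. The tripartition condition is one example, with the three parts and the merges as its witness.

\begin{corollary}
Unless $\mathsf{NP}=\mathsf{coNP}=\exists\R$, every efficiently verifiable sufficient condition for generic identifiability fails on infinitely many strictly identifiable models.
\end{corollary}

\begin{proof}
Otherwise the reduction above gives $\forall\R\subseteq\mathsf{NP}$. Since $\mathsf{coNP}\subseteq\forall\R$, taking complements shows that all these classes coincide.
\end{proof}

\begin{remark}[Separation]
The order $\log C$ in Theorem~\ref{thm:complete} cannot be increased, because separation $d\ge8\log_2C+3$ implies the tripartition condition. Assign each item to a random part and merge its base classes randomly into two labels. The probability that some part fails to distinguish some pair of classes is at most $3\binom C2(5/6)^d<1$.
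\end{remark}

We next classify the Jacobian test. \emph{Edmonds' problem} asks whether a square matrix of variables and integers has a determinant that is a nonzero polynomial \citep{Edmonds}. Evaluation at a random point solves it in randomized polynomial time. A deterministic polynomial time algorithm would imply superpolynomial circuit or formula lower bounds \citep{KI}.

\begin{theorem}\label{thm:local}
Local identifiability of an ESRLCM and Edmonds' problem reduce to each other in polynomial time. This remains true for binary items with $\nb_j\le4$.
\end{theorem}

\begin{proof}
Given a symbolic matrix $M(x)$, apply Corollary~\ref{cor:transfer} to $F(x,t)=(x,M(x)t)$. If $\det M$ is a nonzero polynomial, almost every point is alone in its fiber. Otherwise every point lies on a line within its fiber. The reverse reduction is in Appendix~\ref{app:upper}.
\end{proof}

\section{Identifiability with Unknown Restrictions}\label{sec:unknown}

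The sampler of \citet{BC} estimates $\B$ together with the parameters, so a competing model need not obey the true restrictions. This calls for joint identifiability. Theorem~\ref{thm:univ} does not apply, because its proof uses the ties in the competing model. A further construction gives the same complexity.

\begin{theorem}\label{thm:joint}
Deciding joint identifiability of an ESRLCM is $\forall\R$-complete. It remains hard when all but three items are binary and $\nb_j\le m_j+1$ for every item.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper} for membership and Appendix~\ref{app:joint} for hardness.
\end{proof}

\section{Concluding Remarks}

Ties within items are enough to express any polynomial identification problem. Checkable sufficient conditions must therefore remain incomplete under standard complexity assumptions, and efficient exact criteria for global identifiability will need further structure on $\B$. These are worst-case results for a growing number of classes, and a particular small model may still be easy to analyze. We have not settled the case of known restrictions with at most three base classes per item, or joint identifiability when every item is binary.

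\appendix

\section{Masks}\label{app:masks}

This appendix contains the linear algebra used in both constructions.

\begin{definition}
The \emph{frame} of $\R^m$ consists of the standard basis vectors and their sum. For $m=2$ it is $\{e_0,e_\infty,e_1\}$, with $e_1=e_0+e_\infty$. A \emph{product vector} is a tensor product of nonzero real vectors, and a \emph{grid vector} is a tensor product of frame vectors. The \emph{distance} between two grid vectors is the number of factors in which they differ.
\end{definition}

Let $W=\R^{m_1}\otimes\cdots\otimes\R^{m_p}$, with standard basis $(f_R)$ and coordinates $(w_R)$. Each $f_R$ is a grid vector, and so is $\sum_Rf_R$.

\begin{definition}
A \emph{mask} for a subspace $L\subseteq W$ is a linearly independent set $A$ of grid vectors in $W\otimes(\R^2)^{\otimes r}$ such that
\[
\{w\in W:\ w\otimes e_1^{\otimes r}\in\spn A\}=L.
\]
Its size is $|A|+r$. The last $r$ factors are called \emph{auxiliary}.
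\end{definition}

\begin{lemma}\label{lem:lattice}
If $L_1$ and $L_2$ have masks of sizes $s_1$ and $s_2$, then $L_1\cap L_2$ and $L_1+L_2$ have masks of size at most $s_1+s_2+1$.
\end{lemma}

\begin{proof}
Let the masks be $A_1$ and $A_2$. Appending a factor $e_1$ to every vector of a mask gives a mask for the same subspace.

For the intersection, pad the masks to the same $r$ and take $(A_1\otimes e_0)\cup(A_2\otimes e_\infty)$. A vector $v\otimes e_1=v\otimes e_0+v\otimes e_\infty$ lies in its span exactly when $v$ lies in both $\spn A_1$ and $\spn A_2$.

For the sum, give the masks disjoint blocks of auxiliary factors and pad each with $e_1$ on the other block. Suppose $w\otimes e_1^{\otimes(r_1+r_2)}=k_1+k_2$, where $k_i$ lies in the span of the padded $A_i$. Take the quotient of the first block by $e_1^{\otimes r_1}$. This kills the left side and $k_2$, and hence $k_1$. So $k_1=w_1\otimes e_1^{\otimes(r_1+r_2)}$ with $w_1\in L_1$. The same argument applies to $k_2$, giving $w\in L_1+L_2$. The reverse inclusion is immediate. A maximal independent subset of the union is the required mask.
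\end{proof}

The next proof is an instance of von Staudt's construction of coordinates by joins and intersections.

\begin{lemma}\label{lem:mask}
Let $L\subseteq W$ be defined by $q\ge1$ nontrivial equations $\sum_Rh_Rw_R=0$. Suppose each has coefficients in $\{0,\pm1\}$, at least one of which is zero. Then a mask for $L$ can be constructed in time polynomial in $q$ and $\dim W$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:lattice} it suffices to treat one equation. Choose $T$ with $h_T\ne0$ and $R_0$ with $h_{R_0}=0$. The hyperplane is spanned by the vectors $f_S-h_Sh_Tf_T$ for $S\ne T$. Each of these is either $f_S$, or $f_S\pm f_T$ with $S\ne R_0$. A grid vector is a mask for its own span. For distinct indices,
\begin{align*}
\spn\{f_S+f_T\}&=\spn\{f_S,f_T\}\cap\spn\bigl(\{\textstyle\sum_Rf_R\}\cup\{f_R:R\ne S,T\}\bigr),\\
\spn\{f_S-f_T\}&=\spn\{f_S,f_T\}\cap\spn\{f_S+f_{R_0},\,f_T+f_{R_0}\}.
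\end{align*}
These identities express the hyperplane through sums and intersections of $O((\dim W)^2)$ lines spanned by grid vectors. Apply Lemma~\ref{lem:lattice}.
\end{proof}

Call a polynomial \emph{simple} if it is nonzero and multilinear, has at most five variables and no constant term, and has coefficients in $\{0,\pm1\}$. For a simple $h$ in $p$ variables, take $W=(\R^2)^{\otimes p}$. Index its basis by subsets $S\subseteq\{1,\dots,p\}$, so that $\bigotimes_j(1,z_j)$ has coordinates $z_S=\prod_{j\in S}z_j$. Write $h(z)=\sum_Sh_Sz_S$.

\begin{lemma}\label{lem:gadget}
Given a simple $h$ and $d\ge3$, one can construct in time $2^{O(d)}$ grid vectors $v_1,\dots,v_M$ and vectors $\alpha,\beta$ in $W\otimes(\R^2)^{\otimes r}$, with $r=O(d)$ and $M=O(2^{10d})$, such that:
\begin{enumerate}
\item $\alpha,\beta,v_1,\dots,v_M$ are linearly independent.
\item There are linear forms $q_l$ such that, for all $w\in W$,
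\[
w\otimes e_1^{\otimes r}=w_\emptyset\,\alpha+\Bigl(\sum_Sh_Sw_S\Bigr)\beta+\sum_lq_l(w)\,v_l.
\]
\item The auxiliary parts of the $v_l$ are at distance at least $d$ from each other and from $e_1^{\otimes r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:mask} gives a mask $A$ of bounded size for $L=\{w:w_\emptyset=0,\ \sum_Sh_Sw_S=0\}$. Choose $T$ with $h_T\ne0$. Let $\alpha$ and $\beta$ be $f_\emptyset$ and $h_Tf_T$, padded with factors $e_1$. Since $f_\emptyset$ and $f_T$ span a complement of $L$, the vectors of $A$ satisfy parts 1 and 2.

To obtain part 3, apply the greedy Gilbert--Varshamov construction to the $3^{10d}$ grid vectors of $(\R^2)^{\otimes10d}$. A ball of radius $d$ has size
\[
\sum_{i\le d}\binom{10d}{i}2^i\le18^d\Bigl(1+\frac2{18}\Bigr)^{10d}<52^d<(3/2)^{10d}.
\]
So there are more than $2^{10d}$ grid vectors at mutual distance at least $d$, and they are linearly dependent. Take a minimal dependent subset. Every permutation of the three frame lines of $\R^2$ is induced by a linear map, so we may assume that this subset contains $e_1^{\otimes10d}$. Its other members form an independent set $D$, with $|D|\le2^{10d}$ and $e_1^{\otimes10d}\in\spn D$.

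Add a block of $10d$ auxiliary factors for each $v\in A$. Replace $v$ by the $|D|$ vectors that extend it with a member of $D$ on its own block and with $e_1$ elsewhere. Pad $\alpha$ and $\beta$ with $e_1$. The new family is independent, because the old family and $D$ are independent. The new vectors span the padded old mask, so part 2 persists. Part 3 follows from the distances in $D\cup\{e_1^{\otimes10d}\}$.
\end{proof}

\section{Universality}\label{app:univ}

\subsection{Reduction to Simple Polynomials}

We must break $F$ into small pieces without revealing the intermediate values of its computation. We use the randomized encodings of \citet{IK} and \citet{AIK}, with nuisance parameters in place of random inputs.

A formula $f$ can be drawn as an acyclic graph with edge labels in $\{\pm1,x_1,\dots,x_k\}$. Sums are placed in parallel, products are placed in series, and parallel edges are subdivided. Then $f$ is the sum, over paths from source to sink, of the products of the labels. Number the vertices other than the sink $1,\dots,\ell$ in topological order. Let $U(x)$ be the identity minus their labeled adjacency matrix, and let $\nu(x)$ list the labels of the edges into the sink. Then
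\begin{equation}\label{eq:abp}
f(x)=\bigl(U(x)^{-1}\nu(x)\bigr)_1,
\end{equation}
and $U(x)$ is upper triangular with unit diagonal.

\begin{lemma}\label{lem:encode}
From $F$ one can construct in polynomial time a list $H=(h_i)$ of simple polynomials in variables $z=(x,x')$, with each variable occurring in some $h_i$. There is a polynomial change of variables $z\mapsto(x,y)$, with polynomial inverse, such that $H(z)$ and $(F(x),y)$ are polynomial functions of each other.
\end{lemma}

\begin{proof}
We may assume that each $x_j$ occurs in a formula, by appending the component $x_j-x_j$ if needed. Treat each component \eqref{eq:abp} separately. Let $R$ be upper triangular, with unit diagonal and new variables above it. Let $\rho=(0,\rho_2,\dots,\rho_\ell)^\top$ contain further new variables. Put
\[
Y:=R\,U(x),\qquad\psi:=R\bigl(U(x)\rho+\nu(x)\bigr).
\]
Then $Y^{-1}\psi=\rho+U^{-1}\nu$ has first entry $f(x)$. Let $y$ consist of its other entries and the entries of $Y$ above the diagonal. Unit triangular matrices have polynomial inverses. Hence $(R,\rho)$ is a polynomial function of $(x,y)$, and $(Y,\psi)$ and $(f(x),y)$ are polynomial functions of each other.

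Each entry of $\psi$, and each entry of $Y$ above the diagonal, is a sum $T_1+\dots+T_q$ of signed squarefree monomials of degree at most three. If $q>1$, introduce new variables $s_1,\dots,s_{q-1}$ and replace the entry by
\[
T_1-s_1,\quad T_2+s_1-s_2,\quad\dots,\quad T_q+s_{q-1}.
\]
These polynomials sum to the old entry. The first $q-1$ of them are an invertible triangular change of the new variables, and we append them to $y$. Finally, remove constant terms from the list of polynomials and discard any that become zero.
\end{proof}

\subsection{The Base Class Matrix}

The \emph{working items} are of two kinds. There is one item for each variable $z_j$, with base classes $0,1,\infty,\star$. There are also $O(d)$ auxiliary items with base classes $0,1,\infty$, enough for any application of Lemma~\ref{lem:gadget}. The classes are divided into groups.
\begin{enumerate}
\item Three \emph{calibration groups} have one class each. Their rows on the working items are constantly $0$, $1$ and $\infty$, respectively.
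\item Each $h_i$ has a group. Its probe class has $\star$ on the variables of $h_i$. Its mask classes have the rows given by $v_1,\dots,v_M$ in Lemma~\ref{lem:gadget}. Every working entry not yet specified is $1$.
\end{enumerate}
Repeat a calibration group if necessary to make the number $G$ of groups odd. Number the groups $0,\dots,G-1$ using $\lceil\log_2G\rceil$ binary digits. For each digit, add $d$ \emph{anchor items}, on which the base class of a class is that digit of its group number.

Classes in different groups differ on at least $d$ anchor items. Classes in the same group differ on at least $d$ auxiliary items. The bounds on $\nb_j$, $C$ and the running time follow from Lemmas~\ref{lem:gadget} and~\ref{lem:encode}.

Write $P_\omega=\sum_g\tau_g\otimes P_g$. Here $\tau_g$ is the product distribution of group $g$ on the anchor items, and $P_g$ is its table on the working items, weighted by the class proportions.

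\begin{lemma}\label{lem:anchor}
If $\omega\in\Omega$ and $\tilde\omega\in\I(\omega)$, then $\tilde\tau_g=\tau_g$ and $\tilde P_g=P_g$ for every $g$.
\end{lemma}

\begin{proof}
We use a special case of the theorem of \citet{Kruskal}. Suppose a three-way array is a sum of $G\ge2$ product vectors whose factors are linearly independent in each mode. Then every decomposition into at most $G$ product vectors has the same terms.

Split the anchor items into three blocks, each containing a copy of every digit. On each block the distributions of the groups are distinct members of a tensor product basis, so they are independent. Applying the theorem to the anchor marginal gives a permutation $\sigma$ with $\tilde\tau_{\sigma(g)}=\tau_g$.

On an anchor item for digit $i$, the probability under $\tau_g$ determines the digit $g_i$. The probability under $\tilde\tau_{\sigma(g)}$ depends only on $\sigma(g)_i$. Since $g_i$ is not constant, either $\sigma(g)_i=g_i$ for all $g$, or $\sigma(g)_i=1-g_i$ for all $g$. If any digit were flipped, $\sigma$ would be an involution without fixed points. This is impossible because $G$ is odd. So $\sigma$ is the identity, and independence of the $\tau_g$ gives $\tilde P_g=P_g$.
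\end{proof}

\subsection{Proof of Theorem~\ref{thm:univ}}

\noindent\textit{Coordinates.} On a working item, let $a_0,a_1,a_\infty$ be the success probabilities of base classes $0,1,\infty$. We call them its \emph{frame values}. Put $\kappa=(a_1-a_\infty)/(a_1-a_0)$. The invertible linear map
\[
(1-t,\ t)\longmapsto\bigl(t-a_\infty,\ \kappa(t-a_0)\bigr)
\]
sends the three response vectors to nonzero multiples of $e_0,e_1,e_\infty$. On the item for $z_j$, it sends the vector of base class $\star$ to $(a_\star-a_\infty)(1,z_j)$, where we define
\begin{equation}\label{eq:cross}
z_j=\kappa\,\frac{a_\star-a_0}{a_\star-a_\infty},\qquad\text{so that}\qquad a_\star=\frac{\kappa a_0-z_ja_\infty}{\kappa-z_j}.
\end{equation}
Let $\Omega^\circ$ be the part of the affine hull of $\Om$ on which each working item has distinct frame values and every $a_\star\ne a_\infty$. Let $\Lambda$ be the tensor product of the linear maps above.

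Under $\Lambda$, the probe of $h_i$ contributes $\mu_i\,w\otimes e_1^{\otimes r}$, where $w=\bigotimes_j(1,z_j)$ runs over the variables of $h_i$. We suppress the factors $e_1$ on unused items. The mask classes contribute $\mu_{il}v_{il}$. Each $\mu_i$ and $\mu_{il}$ is a class proportion times a nonvanishing rational function of the response probabilities. By Lemma~\ref{lem:gadget}, the table $P_i$ of this group satisfies
\begin{equation}\label{eq:normal}
\Lambda P_i=\mu_i\,\alpha_i+\mu_ih_i(z)\,\beta_i+\sum_l\lambda_{il}v_{il},\qquad\lambda_{il}:=\mu_{il}+\mu_iq_{il}(w).
\end{equation}
Let $u$ list the anchor probabilities, the frame values, all $\mu_i$ and $\lambda_{il}$, and all calibration proportions except the first. The omitted proportion is one minus the sum of the other class proportions. By \eqref{eq:cross} and \eqref{eq:normal}, $\omega\mapsto(z,u)$ is a diffeomorphism from $\Omega^\circ$ onto an open set, rational in both directions. With $(x,y)$ as in Lemma~\ref{lem:encode}, set $\xi=x$ and $\eta=(y,u)$.

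\medskip\noindent\textit{Part 1.} By \eqref{eq:normal}, each $P_i$ is a smooth function of $(H(z),u)$. So is its total mass, and hence so is the omitted proportion. Thus $P_\omega$ is a smooth function of $(H(z),u)$, and therefore of $(F(x),y,u)$.

\medskip\noindent\textit{Part 2.} One inclusion follows from part 1. For the other, let $\tilde\omega\in\I(\omega)$. By Lemma~\ref{lem:anchor}, the anchor probabilities and group tables agree. The calibration groups then show that the frame values and calibration proportions agree. In particular, $\tilde\omega$ has the same map $\Lambda$.

Expand $\Lambda\tilde P_i$ by Lemma~\ref{lem:gadget}, whose identity holds for every $w\in W$. The coefficient of $\alpha_i$ has a factor $\tilde a_\star-a_\infty$ for each variable of $h_i$, and it equals $\mu_i\ne0$. Every variable occurs in some $h_i$, so $\tilde\omega\in\Omega^\circ$. Comparing coefficients in \eqref{eq:normal} now gives $\tilde u=u$ and $H(\tilde z)=H(z)$. Hence $F(\tilde x)=F(x)$ and $\tilde y=y$.

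Suppose also that $\tilde\omega$ is a relabeling of $\omega$. The relabeling preserves groups, because the anchor probabilities agree. Each probe of $\omega$ has a working probability that is not a frame value, so it must be matched with the corresponding probe of $\tilde\omega$. Thus $\tilde z=z$ and $\tilde\omega=\omega$.

\medskip\noindent\textit{Part 3.} Let $Z$ be the compact set of $z$ with $x\in K$ and $y=0$. Give each anchor item the probabilities $1/3$ and $2/3$. Give each working item $a_\infty=1/4$, $a_0=1/2$ and $a_1=1/2+\epsilon$. As $\epsilon\downarrow0$ we have $\kappa\to\infty$, so \eqref{eq:cross} gives $a_\star\to1/2$ uniformly on $Z$. Fix $\epsilon$ so small that $a_1$ and all the $a_\star$ lie in $(1/3,2/3)$.

Choose the $\lambda_{il}$ and calibration proportions so that, when every $\mu_i=0$, all classes other than the probes have equal proportions. Now make each $\mu_i$ small and positive. All class proportions are then positive for every $z\in Z$. So $K\times\{(0,u)\}$ consists of coordinates of interior points of $\Om$, and compactness gives the open set $O$.

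Lastly, $a_\star\notin\{a_0,a_1\}$ exactly when $z_j\notin\{0,1\}$. Any such $z$ is attained in $\Omega$ by taking $\epsilon$ small. This gives the formula for $\xi(\Omega)$. \qed

\section{Upper Bounds}\label{app:upper}

The table $P_\omega$ can have exponentially many cells, but inner products of tables have short formulas:
\begin{equation}\label{eq:inner}
\langle P_\omega,P_{\tilde\omega}\rangle=\sum_{c,c'}\pi_c\tilde\pi_{c'}\prod_j\langle\theta_{cj},\tilde\theta_{c'j}\rangle.
\end{equation}

\subsection{Membership in $\forall\R$}

Identify the affine hull of $\Om$ with $\R^D$. Let $Z\subseteq\Omega$ be the set of parameters that have a competitor with the same table which is not a relabeling. The competitor ranges over $\Om$ for Theorem~\ref{thm:complete}, and over all LCMs with $C$ classes for Theorem~\ref{thm:joint}.

Equality of tables is the equation $\|P_\omega-P_{\tilde\omega}\|^2=0$, which is short by \eqref{eq:inner}. The classes of $\omega$ are distinct, so $\tilde\omega$ fails to be a relabeling exactly when some class of $\omega$ is missing from it. Hence $Z$ has an existential description of polynomial length. Strict identifiability says that $Z$ is empty, so it lies in $\forall\R$.

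Generic and joint identifiability say that $Z$ has measure zero. Since $Z$ is semialgebraic, this means that it has empty interior. We apply the witness method of \citet{Koiran}. Put
\[
Z^*:=\{(w_1,\dots,w_{D+2})\in(\R^D)^{D+2}:\ \exists\,\omega\in\R^D,\ \epsilon>0\text{ with all }\omega+\epsilon w_i\in Z\}.
\]
If $Z$ has interior, then $Z^*$ is the whole space. Otherwise
\[
\dim Z^*\le D+1+(D+2)(D-1)<D(D+2),
\]
so $Z^*$ has empty interior.

By quantifier elimination \citep[Chapter~14]{BPR}, $Z^*$ is described by sign conditions on nonzero integer polynomials whose degrees and coefficient bit lengths are less than $E-1$. Here $E=2^Q$, and $Q$ is a fixed polynomial in the input length. None of these polynomials vanishes at
\[
w^*=(T,\ T^E,\ T^{E^2},\ \dots),\qquad T=2^E.
\]
Indeed, this substitution turns each of them into a univariate polynomial with the same coefficients, and $T$ exceeds Cauchy's bound on its roots. So membership in $Z^*$ is constant near $w^*$.

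It follows that $Z$ has interior if and only if $w^*\in Z^*$. The point $w^*$ is defined by polynomially many squarings. This is therefore an existential sentence of polynomial length, and both problems lie in $\forall\R$. \qed

\subsection{Reduction to Edmonds' Problem}

Let $\mathcal J$ be the Jacobian of $\omega\mapsto P_\omega$. By the constant rank theorem, local identifiability holds exactly when $\det(\mathcal J^\top\mathcal J)$ is a nonzero polynomial. The entries of $\mathcal J^\top\mathcal J$ are mixed second derivatives of \eqref{eq:inner} at $\tilde\omega=\omega$, so they have formulas of polynomial length.

Write entry $(i,j)$ as $(U_{ij}^{-1}\nu_{ij})_1$ using \eqref{eq:abp}. Let $U$ be block diagonal with blocks $U_{ij}$. Let column $j$ of $V$ contain $\nu_{ij}$ in each block $(i,j)$ and zeros elsewhere. Let row $i$ of $S$ sum the first coordinates of the blocks $(i,j)$. Then $\mathcal J^\top\mathcal J=SU^{-1}V$ and $\det U=1$, so
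\[
\det(\mathcal J^\top\mathcal J)=\det\begin{bmatrix}-U&-V\\S&0\end{bmatrix}
\]
up to sign. The entries on the right are integers and signed variables. Negating the columns that contain $V$ removes the signs on the variables and gives an instance of Edmonds' problem. This completes the proof of Theorem~\ref{thm:local}. \qed

\section{Unknown Restrictions}\label{app:joint}

When one item has linearly independent response vectors, uniqueness depends on whether the span of the classes on the other items contains an additional product vector. This principle is due to \citet{JS}. The span of a mask usually contains many such vectors. We first show how to remove the unwanted ones.

Call a linearly independent set of product vectors \emph{rigid} if every product vector in its span is a multiple of one of its members.

\begin{lemma}\label{lem:rigid}
Let $A_0$ and $A_\infty$ be linearly independent sets of grid vectors in a tensor space $V$, and let $L=\spn A_0\cap\spn A_\infty$. By adding binary factors, one can construct in polynomial time a linearly independent set $A^*$ of grid vectors that is rigid if and only if $L$ contains no product vector.
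\end{lemma}

\begin{proof}
In $(\R^2)^{\otimes3}$ define, for $s\in\{0,\infty\}$,
\[
a=e_1\otimes e_1\otimes e_1,\quad p_s=e_0\otimes e_s\otimes e_1,\quad q_s=e_\infty\otimes e_1\otimes e_s,\quad u_s=p_s+q_s.
\]
The four vectors $p_0,q_0,p_\infty,q_\infty$ are independent, and $a=u_0+u_\infty$. The set $\{p_s,q_s,a\}$ is rigid, because its first factors are pairwise independent and its parts on the last two factors are independent. In particular, $u_s$ is not a product vector.

Let $s'$ be the other index, and put
\[
D_s:=\bigl(\{p_s,q_s\}\otimes e_0\bigr)\cup\bigl(\{p_{s'},q_{s'},a\}\otimes e_\infty\bigr).
\]
We have $\spn\{p_s,q_s\}\cap\spn\{p_{s'},q_{s'},a\}=\spn\{u_s\}$. Therefore $D_s$ is rigid, and $y\otimes e_1\in\spn D_s$ exactly when $y\in\spn\{u_s\}$.

Add to $V$ three shared binary factors, and one private binary factor for each $v$ in the disjoint union of $A_0$ and $A_\infty$. For $v\in A_s$, put the five vectors $v\otimes D_s$ into $A^*$. Here $D_s$ occupies the shared factors and the private factor of $v$, and all other private factors are $e_1$. An element of $\spn A^*$ has the form
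\begin{equation}\label{eq:span}
\sum_vv\otimes k_v,\qquad k_v\in\spn D_s\text{ for }v\in A_s.
\end{equation}
Let $\delta_v$ denote the quotient by $e_1$ in the private factor of $v$. It kills every term except the one indexed by $v$. If it kills that term too, then $k_v=\gamma_vu_s\otimes e_1$ for a scalar $\gamma_v$.

If \eqref{eq:span} is zero, this applies to every $v$. Independence of $u_0,u_\infty$ and of each $A_s$ then gives $\gamma_v=0$. So $A^*$ is independent.

Suppose $w\in L$ is a product vector. After padding with $e_1$, both $w\otimes u_0$ and $w\otimes u_\infty$ lie in $\spn A^*$. So does their sum $w\otimes a$. All its private factors are $e_1$, so it is not a multiple of a member of $A^*$. Thus $A^*$ is not rigid.

Now suppose that $L$ contains no product vector, and that \eqref{eq:span} equals a product vector $w\otimes y\otimes\bigotimes_vt_v$. If every $t_v$ is a multiple of $e_1$, then
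\[
w\otimes y=w_0\otimes u_0+w_\infty\otimes u_\infty,\qquad w_s\in\spn A_s.
\]
The product vector $y$ is a combination of $u_0$ and $u_\infty$, and both coefficients must be nonzero. This gives $w\in L$, a contradiction.

So some $t_v$ is not a multiple of $e_1$, say with $v\in A_0$. Applying $\delta_v$ shows, after rescaling, that $w=v$ and that all other private factors are $e_1$. Applying the other quotients then gives
\[
v\otimes(y\otimes t_v-k_v)=(w_0\otimes u_0+w_\infty\otimes u_\infty)\otimes e_1,
\]
with $w_0\in\spn(A_0\setminus\{v\})$ and $w_\infty\in\spn A_\infty$. Both $w_0$ and $w_\infty$ must be multiples of $v$. Independence gives $w_0=0$, and $v\notin L$ gives $w_\infty=0$. Hence $y\otimes t_v=k_v$. Since $D_0$ is rigid, our product vector is a multiple of a member of $A^*$.
\end{proof}

\begin{proof}[Proof of hardness in Theorem~\ref{thm:joint}]
\citet{AAM} prove that the following problem is $\exists\R$-complete: decide whether equations of the forms $x_i=1$, $x_i+x_j=x_l$ and $x_ix_j=1$ have a common solution with every $x_i\in[1/2,2]$. Introduce variables $x_0$ and $s_i$, and replace the equations by
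\[
x_0x_i=x_0^2,\qquad x_0x_i+x_0x_j=x_0x_l,\qquad x_ix_j=x_0^2.
\]
Replace the range constraints by $(2x_i-x_0)(2x_0-x_i)=s_i^2$. If $x_0=0$, these last equations force all variables to vanish. So the homogeneous system has a nonzero real solution exactly when the original system is solvable.

Regard the quadratic equations as linear equations on symmetric matrices. Their coefficients have absolute value at most five. Repeat each variable five times and require the corresponding rows to be equal, so that all coefficients can be taken in $\{0,\pm1\}$. We obtain a subspace $L_0\subset W=\R^m\otimes\R^m$ to which Lemma~\ref{lem:mask} applies. A symmetric matrix of rank one has the form $\pm xx^\top$. Hence $L_0$ contains a product vector exactly when the system is solvable.

Let $A_0$ be a mask for $L_0$, with $r$ auxiliary factors, and let $A_\infty=\{f_R\otimes e_1^{\otimes r}\}$. Their spans meet in $L_0\otimes e_1^{\otimes r}$. The set $A^*$ of Lemma~\ref{lem:rigid} is therefore rigid exactly when the system is unsolvable.

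Define $\B$ with one class for each member of $A^*$ and one working item for each tensor factor. The base classes are the frame vectors. Add a last item with $C=|A^*|$ levels and no ties. This item and the two factors of $W$ are the only items that are not binary, and $\nb_j\le m_j+1$ throughout. Write
\[
P_\omega=\sum_c\pi_c\,v_c\otimes t_c,
\]
where $t_c$ is the response vector on the last item.

Any $m_j+1$ vectors in general position in $\R^{m_j}$ are multiples of the images of the frame under an invertible linear map. This map is unique up to scale and depends continuously on the vectors. If a frame vector is unused, we assign it an arbitrary response vector in general position. So, for almost every $\omega$, the set $\{v_c\}$ is independent, and it is rigid exactly when $A^*$ is rigid. The $t_c$ are also independent for almost every $\omega$.

Suppose $A^*$ is rigid. As a matrix with columns indexed by the last item, $P_\omega$ has rank $C$ and column space $\spn\{v_c\}$. In any competing LCM with $C$ classes, the vectors $\tilde v_c$ must form a basis of this space. By rigidity they are the $v_c$ in some order. Independence then determines each $\pi_ct_c$. The model is jointly identifiable.

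Suppose instead that $\spn A^*$ contains an additional product vector. For each working item, choose a linear functional that is nonzero on the frame and on the corresponding factor of this vector. Rescale these finitely many vectors so that the functional equals one. Map that affine hyperplane bijectively and affinely onto the hyperplane of vectors with sum one, shrinking enough to place all the vectors inside the probability simplex. This extends to an invertible linear map.

We obtain response probabilities for which $\spn\{v_c\}$ contains a strictly positive product distribution $v=\sum_c\gamma_cv_c$ different from every $v_c$. Since $\sum_c\gamma_c=1$, we may assume $\gamma_1>0$. By continuity, both properties persist on an open set of response probabilities. On that set,
\[
P_\omega=\frac{\pi_1}{\gamma_1}\,v\otimes t_1+\sum_{c>1}v_c\otimes\Bigl(\pi_ct_c-\frac{\pi_1\gamma_c}{\gamma_1}\,t_1\Bigr).
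\]
When the $t_c$ are positive and $\pi_1$ is small relative to the other proportions, every vector in parentheses is positive. The right side is then an LCM with $C$ classes that is not a relabeling of $\omega$. This happens on a nonempty open set, so the model is not jointly identifiable.
\end{proof}

\end{document}
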